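# What Isoperimetry Can Learn: Log-Sobolev Posteriors and Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Langevin posterior sampling beyond log-concavity rest on a Log-Sobolev Inequality (LSI) for the posterior. Jorge, Dimitrakakis and Basu obtain $\sqrt T$ regret when the LSI constant grows linearly with the sample size, and conjecture that it does so under suitable conditions. We determine when this growth can be achieved, allowing any parametrisation and prior of polynomial size. For independent observations from a finite, separated family of bounded densities, three properties are equivalent up to polynomial factors:

- some model has posterior LSI constants bounded away from zero;
- some model has linearly growing LSI constants;
- the family is learnable from statistical queries.

Thus constant isoperimetry can always be upgraded to linear growth by changing the model, while for some one-step decision problems no model achieves either. The main step shows that every such learnable family has a smooth parametrisation of polynomial dimension whose expected log-loss has exactly one stationary point, whichever member is true.

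## 1 Introduction

Posterior Sampling for Reinforcement Learning (PSRL) can be run only if its posteriors can be sampled, and most guarantees ensure this through linearity or log-concavity. Jorge et al. (2024) propose isoperimetry as a replacement. How much this gains depends on which problems have isoperimetric posteriors. In this paper, *we characterise the problems whose posteriors can stay isoperimetric as independent data accumulate.*

**Growth of LSI constants.** Let $\alpha_n$ be the LSI constant of the posterior after $n$ observations. The $\sqrt T$ bound of Jorge et al. needs $\alpha_n=\Omega(n)$. This holds for strongly log-concave likelihoods, whereas perturbation arguments for bounded likelihoods give only $e^{-O(n)}$. They leave linear growth in general as a conjecture.

**The role of the model.** An LSI constant depends on how the environments are parametrised. The same family can be multimodal in one model and log-concave in a larger one. For example, taking all mixtures of its members makes the likelihood log-concave, but usually costs exponential dimension. A condition on the *problem* must therefore account for all models of reasonable size. This leads to two questions.

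1. *Which problems admit a model of polynomial size whose posteriors stay isoperimetric?*
2. *Is linear growth a stronger requirement than a constant LSI?*

**Our contributions** answer both in terms of Statistical Queries (SQ), that is, algorithms that see only approximate expectations (Kearns, 1998).

1. *Isoperimetry implies SQ learnability* (Theorem 1). Even $\alpha_n\ge n^{-1/8}$ suffices. The LSI then guarantees only gradients smaller than the sampling noise, so one cannot simply replace empirical gradients by their expectations.
2. *SQ learnability implies a landscape with a single stationary point* (Theorem 2). There are no spurious minima, saddles or plateaus anywhere in the parameter space.
3. *SQ learnability implies linear growth* after polynomially many observations (Theorem 3).
4. *Constant and linear isoperimetry cover the same problems* (Corollary 1). They exclude a contextual bandit on which exact PSRL has low regret (Corollary 2).

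**Table 1.** Results on LSI constants. Rows 1–3 concern a given parametrisation.

| Result | Condition | Conclusion |
|---|---|---|
| Jorge et al. (2024) | Strongly log-concave likelihood | $\alpha_n=\Theta(n)$ |
| Jorge et al. (2024) | Bounded likelihood ratio | $\alpha_n\ge e^{-O(n)}$ |
| Chewi & Stromme (2024) | Fixed Polyak–Łojasiewicz potential, unique minimiser | $\alpha_n=\Theta(n)$ as $n\to\infty$ |
| **Theorem 3** | SQ-learnable family | $\alpha_n\ge n/\mathrm{poly}$ in some model |
| **Theorem 1** | $\alpha_n\ge n^{-1/8}$ in some model | SQ-learnable family |

## 2 Problem Setup & Background

**Notations.** $C$ is a universal constant that may change between occurrences. Derivatives are measured in operator norm. We write $\mu(g)=\int g\,d\mu$.

**Problem Formulation.** Let $\mathcal X$ be a finite set with a reference distribution $\nu$ of full support. No bound depends on $|\mathcal X|$. A problem is a finite family $\mathcal P$ of densities with $1/B\le p\le B$. We observe independent samples $x_1,x_2,\dots$ from an unknown $p\in\mathcal P$. The $L^2(\nu)$ norm is $\|\cdot\|$.

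This covers transitions $(s,a,r,s')$ drawn under a fixed design, and online problems whose feedback does not depend on the action. Some restriction on the design is needed for linear growth. In a two-armed bandit with standard Gaussian prior and noise, $\alpha_n$ equals one plus the smaller number of pulls, so linear growth forces linear regret.

**Background: Bayesian models.** A model has a prior proportional to $e^{-V_0}$ on $\mathbb R^D$ and likelihoods $p_\theta>0$ with $\int p_\theta\,d\nu\le1$. Any missing mass goes to an extra outcome that never occurs, such as a failure state. The posterior is $\mu_n\propto e^{-V_0(\theta)}\prod_{i\le n}p_\theta(x_i)$.

**Definition 1 (Size).** A model for $\mathcal P$ has *size* $L\ge\max\{2,B,D\}$ if:

- every $p\in\mathcal P$ equals $p_{\theta_p}$ for some $|\theta_p|\le L$;
- $p_\theta(x)\le Lp_\theta(x')$ for all $\theta,x,x'$;
- the first three derivatives of $\theta\mapsto p_\theta(x)$ are bounded by $L$;
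- $V_0\ge0$, $V_0(0)\le L$, and the second and third derivatives of $V_0$ are bounded by $L$.

**Background: Isoperimetry.** A distribution $\mu$ satisfies LSI with constant $\alpha$ if
$$\mathrm{Ent}_\mu(g^2):=\mu(g^2\log g^2)-\mu(g^2)\log\mu(g^2)\le\tfrac2\alpha\,\mu(|\nabla g|^2)$$
for all bounded Lipschitz $g$. It satisfies a Poincaré inequality with constant $\alpha$ if $\alpha\mathrm{Var}_\mu(g)\le\mu(|\nabla g|^2)$.

**Background: Statistical queries.** A query is a function $\phi:\mathcal X\to[-1,1]$. An oracle of tolerance $\tau$ may return any number within $\tau$ of $\mathbb E_p\phi$. Let $\mathrm{SQ}(\mathcal P)$ be the least $q\ge2$ such that a randomised algorithm identifies every $p\in\mathcal P$ with probability at least $2/3$, using $q$ adaptive queries of tolerance $1/q$, against every oracle. Put
$$Q=\max\{\mathrm{SQ}(\mathcal P),\,B,\,\log|\mathcal P|\}.$$
Throughout, we count queries and gradient evaluations, and do not restrict other computation.

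## 3 From Isoperimetric Posteriors to Statistical Queries

**Theorem 1.** *Let $\alpha,\epsilon\in(0,1]$, and consider a model of size $L$ and one sample size $n\ge(L/\epsilon)^C\alpha^{-7}$. Suppose that for every $p\in\mathcal P$, with probability at least $1/2$, $\mu_n$ satisfies LSI with constant $\alpha$ or a Poincaré inequality with constant $\alpha n$. Then $n^C$ queries of tolerance $n^{-C}$ suffice to find, with probability at least $2/3$, a parameter $\theta$ with $\mathrm{KL}(p\|p_\theta)\le2\epsilon$.*

The proof, in Appendix A, has three ideas.

*Step 1.* Isoperimetry forces the empirical loss to have negative curvature, or a gradient of length $\sqrt{a/n}$, at every poor parameter. Here $a$ is small, so the gradient may be pure sampling noise.

*Step 2.* The noise has bounded height. A descent path that is long enough must therefore lower the expected loss too. Along this path, the noise needs to be read only a small number of times.

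*Step 3.* A Lindeberg argument replaces these adaptive readings by those of a Gaussian field, whose covariance can be obtained from statistical queries.

## 4 Models with Linear LSI Constants

An SQ algorithm runs from a prescribed initial state. An LSI must also hold in regions that no such run would visit. The converse of Theorem 1 therefore needs a model that makes progress from every parameter.

**Theorem 2 (A single stationary point).** *For every $\mathcal P$ there are $D,L\le Q^C$, likelihoods $(p_\psi)_{\psi\in\mathbb R^D}$, and points $|\psi_p|\le L$ with $p_{\psi_p}=p$, such that the first three derivatives of $\psi\mapsto\log p_\psi(x)$ are bounded by $L$ and*
$$|\nabla_\psi\mathrm{KL}(p\|p_\psi)|\ \ge\ \frac{\min\{1,|\psi-\psi_p|\}}L\qquad\text{for all }p\in\mathcal P,\ \psi\in\mathbb R^D.\tag{1}$$

**The construction.** An SQ algorithm supplies, for each hypothesis, a short list containing a better one. A free block of parameters can search this list, but a finite model may run out of free blocks. We arrange the blocks in a cycle and add one real parameter, a *clock*. At each clock value, at most two blocks are being refilled from the list of the current average, while the old ones lose weight. If the block gradients are small and the average is wrong, the new blocks beat the old ones. Advancing the clock then lowers the loss. Appendix B gives the proof.

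**Theorem 3 (Linear growth).** *Every $\mathcal P$ has a model of size $Q^C$, with a standard Gaussian prior, such that the following holds for all $p\in\mathcal P$ and $n\ge Q^C$. With probability at least $1-e^{-n/Q^C}$, the posterior $\mu_n$ satisfies LSI with constant $n/Q^C$. Moreover,*
$$\mathbb E\int\|p_\theta-p\|_1\,d\mu_n\le Q^C/\sqrt n.$$

The proof is in Appendix C.

**Remark 1 (Smoothness).** This model is that of Theorem 2 after a radial change of coordinates, under which the Hessian of the log-likelihood may grow quadratically at infinity. In the original coordinates the log-likelihood is globally smooth. With the prior $\propto e^{-\sqrt{1+|\psi|^2}}$, the same proof gives a Poincaré constant $n/Q^C$. The proximal sampler of Chen et al. (2022) then has polynomial gradient complexity.

## 5 The Reach of Isoperimetry

**The general case.** Consider families $\mathcal P_d$ for which $B$, $\log|\mathcal P_d|$ and the inverse of the least $L^1$ distance between members are at most $\mathrm{poly}(d)$.

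**Corollary 1.** *We have $\mathrm{SQ}(\mathcal P_d)\le\mathrm{poly}(d)$ if and only if there are models of size $\mathrm{poly}(d)$ with any one of the following properties. Each property is required with probability at least $1/2$, for every $p$ and every $n\ge\mathrm{poly}(d)$.*

1. *The posterior satisfies LSI with constant $n/\mathrm{poly}(d)$.*
2. *The posterior satisfies LSI with constant $1/\mathrm{poly}(d)$.*
3. *The posterior satisfies LSI with constant $n^{-1/8}$.*
4. *The posterior satisfies a Poincaré inequality with constant $n/\mathrm{poly}(d)$.*

Thus the conjecture of Jorge et al. holds up to a change of model whenever the LSI constants stay bounded below.

**A problem out of reach.** Draw a context $u$ uniformly from $\{\pm1\}^d$. A label $y$ equals $\prod_{i\in S}u_i$ with probability $3/4$, where $S$ is unknown. The agent picks $a\in\{\pm1\}$ and earns $\mathbf 1\{a=y\}$. Either action reveals $y$, so the observations $(u,y)$ are independent under every policy. Exact PSRL with a uniform prior has Bayesian regret $O(\sqrt{dT})$ (Russo & Van Roy, 2016).

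**Corollary 2.** *For every model of size $L$ for this family and every $L^C\le n\le2^{d/C}$, there is an $S$ for which $\alpha_n<n^{-1/8}$ with probability greater than $1/2$.*

This holds for every architecture and prior allowed by Definition 1, without a complexity-theoretic assumption.

**Regret.** Suppose that in each round the agent picks a policy $\pi$, observes $x\sim p$, and earns $R(\pi,x)\in[0,1]$ for a known function $R$.

**Corollary 3.** *With the model of Theorem 3, PSRL has expected regret at most $Q^C\sqrt T$ for every $p\in\mathcal P$.*

The corollaries are proved in Appendix D.

## 6 Extended Related Works

**Landscapes and isoperimetry.** For a fixed potential with a unique minimiser, and under a growth condition, Chewi & Stromme (2024) identify the rescaled low-temperature limit of the LSI constant with the Polyak–Łojasiewicz constant. Menz & Schlichting (2014), Chen & Sridharan (2025) and Capel et al. (2026) also derive functional inequalities from landscape assumptions. Tiwary et al. (2026) study posterior sampling for wide neural networks, and Bandeira et al. (2023) exhibit barriers in particular posteriors. These works concern a given parametrisation or architecture. Our Lemma 5 belongs to this tradition and uses the standard Lyapunov method (Cattiaux et al., 2010).

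**Gradient methods and SQ.** Abbe & Sandon (2020) and Abbe et al. (2021) show that gradient descent can emulate general learning algorithms from a designed initialisation. Abbe et al. also simulate it by statistical queries when its precision is coarse relative to the sampling error. Theorem 2 controls all initialisations, and Theorem 1 works below the sampling error.

**Descent lists.** The closest predecessor of Theorem 2 is the work of Feldman (2012). It characterises SQ learning by short lists of improving directions and obtains monotone evolution algorithms. Lemma 2 is a form of that idea, using multiplicative weights as in Feldman (2017). Our contribution is to realise such a search as one smooth function on $\mathbb R^D$ with a single stationary point.

## 7 Discussion & Future Works

We have shown that isoperimetry which persists as independent data accumulate has exactly the power of statistical queries, and that asking for linear growth loses nothing. Three questions remain open.

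First, our lower bound gives polynomial decay of $\alpha_n$. It does not exclude $\alpha_n\ge n^{-10}$, for example. Second, our models have polynomial dimension and smoothness, but we do not show that they can be evaluated in polynomial time. Third, we treat finite families and data that do not depend on the policy. When exploration changes the data distribution, the two-armed example shows that a different notion of growth is needed.

## A Statistical Queries from Isoperimetry: Proof of Theorem 1

### A.1 A local consequence of isoperimetry

Put $p_{\min}=1/(2e^5LB)$. Replace $-\log$ by a smooth non-increasing function that agrees with it on $[p_{\min},\infty)$ and is constant on $(0,p_{\min}/2]$. Let $\ell_\theta(x)$ be this function of $p_\theta(x)$. Since $p_\theta\le L$, the loss $\ell$ and its first three derivatives are bounded by some $\Lambda$ with $L/p_{\min}\le\Lambda\le L^C$. Define
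$$F=\mathbb E_p\ell_\theta+\frac{V_0}n,\qquad \hat F=\frac1n\sum_i\ell_\theta(x_i)+\frac{V_0}n,\qquad G=\sqrt n\,(\hat F-F).$$
The second and third derivatives of $F$ and $\hat F$ are bounded by $2\Lambda$.

If $F(\theta)\le\log B+4$, the ratio bound in Definition 1 gives $\min_xp_\theta(x)>2p_{\min}$. Hence the truncation is inactive within distance $1/\Lambda$ of $\theta$, and there $n\hat F$ is the posterior potential. Also $\hat F$ is $2\Lambda$-Lipschitz there, because $|\nabla V_0|^2\le2LV_0$. Every $\theta_{p'}$ with $p'\in\mathcal P$ has $F(\theta_{p'})\le\log B+1$.

Set
$$a=\frac{\alpha\epsilon}{400D},\qquad M=C\Lambda D^{3/2}\sqrt{\log n}.$$
The assumption on $n$ makes $M^9/(a^3\sqrt n)$ smaller than any prescribed universal constant.

**Lemma 1.** *Suppose $\mu_n$ satisfies either inequality of Theorem 1. If $F(\theta)\le\log B+4$ and $\hat F(\theta)\ge\hat F(\theta_p)+\epsilon/2$, then $|\nabla\hat F(\theta)|\ge\sqrt{a/n}$ or $\lambda_{\min}(\nabla^2\hat F(\theta))\le-a$.*

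*Proof.* Suppose neither holds. Let $y$ be the displacement from $\theta$, and consider the ball $|y|\le r_0:=a/(4\Lambda)$. Comparison with the ball of the same radius around $\theta_p$ shows that its posterior mass is at most $e^{-n\epsilon/4}$.

On this ball, $U=n\hat F+an|y|^2$ has Hessian at least $an/2$, and its gradient at the centre is at most $\sqrt{an}$. Thus $\langle\nabla U,y\rangle\ge an|y|^2/4-1$. Under the density proportional to $e^{-U}$ on the ball, the divergence theorem gives $\mathbb E\langle\nabla U,y\rangle\le D$. Therefore
$$\mathbb E|y|^2\le\frac{4(D+1)}{an}\le\frac{r_0^2}{16}.$$
For $g=(1-|y|/r_0)_+e^{-an|y|^2/2}$, it follows that
$$\frac{\mu_n(|\nabla g|^2)}{\mu_n(g^2)}\le\frac{2r_0^{-2}+2a^2n^2\mathbb E|y|^2}{1/2}\le40Dan=\frac{\alpha\epsilon n}{10}.$$
The support of $g$ has mass at most $e^{-n\epsilon/4}$. So $\mathrm{Ent}(g^2)\ge(n\epsilon/4)\mu_n(g^2)$ and $\mathrm{Var}(g)\ge\mu_n(g^2)/2$. This contradicts both functional inequalities. ∎

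### A.2 One round of descent

Fix $\theta_1$ with $F(\theta_p)+\epsilon\le F(\theta_1)\le\log B+1$. We construct a list of candidates, and call the round a *success* if one of them has $F\le F(\theta_1)-4/\sqrt n$. After conditioning on the past and on the oracle's randomness, the oracle is a deterministic function of the query history.

*Step 1: The procedure.* Put
$$s=\frac{\sqrt a}{8M},\qquad k=\Big\lceil\frac{48M}{s\sqrt a}\Big\rceil,\qquad\lambda=\frac{\sqrt{a/n}}{8\Lambda}.$$
There are $k$ stages. Stage $j$ starts at $\theta_j$. It estimates the covariances under $p$ of $\nabla\ell_{\theta_j}$ with $\nabla\ell_{\theta_i}$, for $i\le j$, and then receives a vector $g_j\in\mathbb R^D$.

The stage takes $\lfloor s/\lambda\rfloor$ steps of length $\lambda$ in the direction opposite to $\tilde\nabla F+g_j/\sqrt n$. Here $\tilde\nabla F$ estimates the current gradient within $\sqrt{a/n}/8$. The stage ends at $\theta_{j+1}$.

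The candidates are all iterates $\theta$ and all points $\theta\pm r_0e$, where $e$ is a bottom eigenvector of an estimate of $\nabla^2F(\theta)$ within $a/16$. This uses $n^C$ queries of tolerance $n^{-C}$.

Each $\theta_j$ is a function of $g_1,\dots,g_{j-1}$. All iterates lie in the ball $\mathbb B$ of radius $ks\le n$ around $\theta_1$. For a vector field $W$ on $\mathbb B$, let $\Phi(W)$ be the success probability when
$$g_j=W(\theta_j)+s\xi_j,\qquad\xi_j\sim N(0,I)\text{ independent}.$$

*Step 2: The empirical field succeeds.* Apply Hoeffding's inequality on a net of $\mathbb B$ of mesh $1/n$. With probability at least $0.95$, the quantities $|G|$, $|\nabla G|$ and $\|\nabla^2G\|$ on $\mathbb B\cup\{\theta_p\}$, and all $|\xi_j|$, are at most $M$. Assume this event and the functional inequality, and take $W=\nabla G$.

At every iterate, $\tilde\nabla F+g_j/\sqrt n$ is within $\frac38\sqrt{a/n}$ of $\nabla\hat F$. Whenever $|\nabla\hat F|\ge\sqrt{a/n}$, the step therefore lowers $\hat F$ by at least
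$$\tfrac14\lambda\sqrt{a/n}-\Lambda\lambda^2=\tfrac18\lambda\sqrt{a/n}.$$
If this happens at every step, $\hat F$ falls by $3M/\sqrt n$ in total. Then $F$ falls by $M/\sqrt n$, which is a success.

Otherwise, let $\theta$ be the first iterate with a smaller gradient. We have $F(\theta)\le F(\theta_1)+2M/\sqrt n$, and Lemma 1 leaves two cases.

- If $\hat F(\theta)<\hat F(\theta_p)+\epsilon/2$, then $F(\theta)\le F(\theta_1)-\epsilon/4$.
- If $\lambda_{\min}(\nabla^2\hat F(\theta))\le-a$, then $e^\top\nabla^2F(\theta)e\le-a/4$. By Taylor's formula, one of $\theta\pm r_0e$ has $F\le F(\theta)-a^3/(384\Lambda^2)$.

Both cases are successes. Hence $\mathbb E\Phi(\nabla G)\ge0.45$.

*Step 3: A Gaussian field succeeds.* For any fields $W,Y$, the Gaussian change of measure gives
$$\Phi(W+tY)=\mathbb E_W\big[\mathbf 1_{\rm success}\,e^{tS-t^2V/2}\big],$$
where
$$S=\frac1s\sum_j\langle Y(\theta_j),\xi_j\rangle,\qquad V=\frac1{s^2}\sum_j|Y(\theta_j)|^2.$$
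The martingale sum $S$ is sub-Gaussian with variance proxy $v=k\|Y\|_\infty^2/s^2$, and $V\le v$. So the third derivative at $t=0$ is at most $\mathbb E|S^3-3SV|\le Cv^{3/2}$, uniformly in $W$. The first two derivatives are linear and quadratic in $Y$.

Write $\nabla G=n^{-1/2}\sum_iY_i$, where $Y_i(\theta)=\nabla\ell_\theta(x_i)-\mathbb E_p\nabla\ell_\theta$. Let $Z$ be the centred Gaussian field with the covariance of $Y_i$. These fields lie in a finite-dimensional space, since $\mathcal X$ is finite. Dudley's entropy bound and Gaussian concentration give $\mathbb E\|Z\|_\infty^3\le CM^3$.

Replace the $Y_i$ by independent copies of $Z$, one at a time. The first two Taylor terms agree in expectation, so
$$|\mathbb E\Phi(\nabla G)-\mathbb E\Phi(Z)|\le\frac C{\sqrt n}\Big(\frac{kM^2}{s^2}\Big)^{3/2}\le\frac{CM^9}{a^3\sqrt n}\le0.05.$$

*Step 4: Simulating the Gaussian field.* Under $W=Z$, the vector $g=(g_1,\dots,g_k)$ has density $g\mapsto N(g;0,\Sigma(g))$. Here $\Sigma(g)$ is $s^2I$ plus the covariance of $(\nabla\ell_{\theta_j})_{j\le k}$ at the points determined by $g$.

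Let $\tilde\Sigma(g)$ be the symmetric estimate from Step 1. The SQ algorithm draws each $g_j$ from its Gaussian conditional law given $g_{<j}$, computed from the leading blocks of $\tilde\Sigma$. Its transcript has density $N(g;0,\tilde\Sigma(g))$.

If $\|\tilde\Sigma-\Sigma\|\le\zeta s^2$ with $\zeta\le1/2$, the two log-densities differ by at most $C\zeta(kD+|g|^2/s^2)$. Under the first law, $|g|^2\le CkM^2$ with probability $0.99$. Taking $\zeta=n^{-C}$, the simulated round succeeds with probability at least $1/4$.

### A.3 Repeating the rounds

Start at $\theta_{p'}$ for any $p'\in\mathcal P$. After each round, estimate $F$ at the current point and at all candidates within $1/(2\sqrt n)$. Move to the best candidate if its estimated improvement is at least $2/\sqrt n$.

Then $F$ never increases, and each success lowers it by at least $1/\sqrt n$. Since $F\ge-\log L$, after $C\sqrt n\log L$ rounds we have $F(\theta)<F(\theta_p)+\epsilon$ with probability at least $2/3$. In that case $\mathrm{KL}(p\|p_\theta)\le\epsilon+V_0(\theta_p)/n\le2\epsilon$. ∎

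## B A Single Stationary Point: Proof of Theorem 2

Let $\tau=1/Q$, $\mathcal H=\mathrm{conv}(\mathcal P)$ and $K_p(h)=\mathrm{KL}(p\|h)$. Distinct members of $\mathcal P$ satisfy $\|p-p'\|\ge\|p-p'\|_1>\tau$, because otherwise one oracle would be valid for both.

On the span of $\mathcal P$, define the norm $|h|_*=\min\{\sum|c_p|:h=\sum c_pp\}$. We work in the convex set
$$\mathcal H^+=\Big\{h:\ \int h\,d\nu=1,\ |h|_*\le2,\ h\ge\tfrac1{2B}\Big\}.$$
On this set $K_p$ is convex and $2B^2$-Lipschitz in $\|\cdot\|$. Comparison with the Hellinger distance gives
$$K_p(h)\ge\|h-p\|^2/(6B).\tag{2}$$

For a positive density $h$, let $\Pi h$ minimise $\mathrm{KL}(\cdot\|h)$ over $\mathcal H$. The Pythagorean inequality of Csiszár (1975) gives $K_p(\Pi h)\le K_p(h)$ for every $p\in\mathcal P$.

### B.1 Descent lists

**Lemma 2.** *There is $k\le Q^C$ such that each $h\in\mathcal H^+$ has a list $h^1,\dots,h^k\in\mathcal H$ with*
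$$\min_iK_p(h^i)\le\big(K_p(h)-\tau^2/2\big)_+\qquad\text{for all }p\in\mathcal P.$$

*Proof.* Run the SQ algorithm, answering each query $\phi$ by $\mathbb E_h\phi$. Put its output on the list. For each query, also add $\Pi h_\pm$, where $h_\pm\propto he^{\pm\tau\phi}$.

Fix $p$, and compare this run with the valid oracle that answers $\mathbb E_h\phi$ whenever it may. With probability at least $2/3$, either the output is $p$ or some query has $|\mathbb E_p\phi-\mathbb E_h\phi|>\tau$. In the second case, Hoeffding's lemma gives $K_p(h_\pm)\le K_p(h)-\tau^2/2$ for one sign. By a union bound, some choice of $\lceil\log|\mathcal P|\rceil+1$ runs serves every $p$. ∎

### B.2 One block of parameters

A block has an *address* $z$, which names a hypothesis, and a *choice* $w$, which searches its list. Set
$$\eta=\frac1{2kB^2},\qquad r=\frac{\eta\tau^2}{192B^3},\qquad\gamma=\frac{\eta r^2}{12B},\qquad\rho=\frac\gamma{10B^2}.$$

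**Lemma 3.** *There are $m,k'\le Q^C$, points $z_p\in\mathbb R^m$, and smooth maps*
$$h:\mathbb R^m\times[-1,1]^{k'}\to\mathcal H^+,\qquad T:\mathcal H^+\to\{z:|z|\le3B\},$$
*whose first three derivatives are bounded by $Q^C$, with functions measured in $|\cdot|_*$. The map $h$ is affine in $w$ and constant on $\{|z|\ge5B\}$. For every $p\in\mathcal P$:*

**(a)** *$T(\bar h)=z_p$ if $\|\bar h-p\|\le r$, and $h(z,0)=p$ if $|z-z_p|\le\rho$.*

**(b)** *If $\|\bar h-p\|\ge r$ and $|z-T(\bar h)|\le\rho$, then $\min_wK_p(h(z,w))\le K_p(\bar h)-\gamma$.*

*Proof. Step 1: Encoding.* The Johnson–Lindenstrauss lemma gives a linear map $J$ into dimension $m\le CB^2\rho^{-4}\log(2|\mathcal P|)$ that preserves all inner products between members of $\mathcal P$ within $\rho^2/16$. By bilinearity, $J$ preserves distances in $\mathcal H^+$ within $\rho$.

Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put $z_p=Jp$ and
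$$T(\bar h)=J\bar h^\sharp,\qquad\bar h^\sharp=\bar h+\sum_{p'\in\mathcal P}\chi\big(\|\bar h-p'\|^2/r^2\big)(p'-\bar h).$$
At most one term of the sum is nonzero.

*Step 2: Decoding.* Set $h[z]=p$ if $|z-z_p|\le2\rho$. Elsewhere, let $h[z]$ be a measurable minimiser of $|Jh-z|$ over $\mathcal H^+$. Let $h^0(z)\in\mathcal H$ be the convolution of $z\mapsto\Pi h[z]$ with a smooth product kernel supported in the ball of radius $\rho$. Its first three derivatives are at most $(Cm/\rho)^C$, and $h^0(z)=p$ when $|z-z_p|\le\rho$.

*Step 3: Attaching the lists.* Take $m+1$ cubic grids of side $\rho/\sqrt m$, shifted along the diagonal by multiples of $1/(m+1)$ of the side. Each coordinate of $z$ is closer than $1/(2m+2)$ sides to a wall in at most one grid. So in some grid, $z$ is at least that far from every wall.

Normalising products of one-dimensional cutoffs therefore gives a smooth partition of unity $\varphi_0,\dots,\varphi_m$. Each $\varphi_s$ vanishes near the walls of grid $s$, and its first three derivatives are at most $(Cm/\rho)^C$.

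Let $h^{s,1}(z),\dots,h^{s,k}(z)$ be the list of $h[z']$, where $z'$ is the centre of the cell of grid $s$ containing $z$. With $k'=(m+1)k$, define
$$h(z,w)=h^0(z)+\eta\sum_{s,i}\varphi_s(z)\,w_{s,i}\big(h^{s,i}(z)-h^0(z)\big).$$
This lies in $\mathcal H^+$, because $\eta\sum_{s,i}\varphi_s|w_{s,i}|\le1/(2B^2)$. On $4B\le|z|\le5B$, blend it smoothly into a fixed member of $\mathcal P$. All claims except (b) now hold.

*Step 4: Proof of (b).* Every $z'$ within $\rho$ of $z$ has $\|h[z']-\bar h^\sharp\|\le5\rho$. So $K_p(h[z'])\le K'$ for any $K'\ge K_p(\bar h^\sharp)+\gamma$. In each grid, set $w_{s,i}=1$ for the best list element and $0$ for the others. Convexity and Lemma 2 give
$$\min_wK_p(h(z,w))\le K'-\eta\min\{K',\tau^2/2\}.\tag{3}$$

Suppose first that $\bar h$ is not within $2r$ of any $p'\ne p$. Then $K_p(\bar h^\sharp)\le K_p(\bar h)$ by convexity, so we take $K'=K_p(\bar h)+\gamma$. By (2), the term subtracted in (3) is at least $\eta r^2/(6B)=2\gamma$.

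Otherwise $\|\bar h-p\|\ge\tau/2$, and we take $K'=K_p(\bar h)+4B^2r+\gamma$. The subtracted term is at least $\eta\tau^2/(24B)\ge4B^2r+2\gamma$. ∎

### B.3 The clock

Put $f(z,w)=K_p(h(z,w))$. It is nonnegative, and convex in $w$. Choose $\Lambda\le Q^C$, independent of $p$, that bounds $B$, $k'$, $1/\rho$, $1/\gamma$, $f$, and the first three derivatives of $f,h,T$. For a large universal $C_0$, set
$$N=\lceil C_0\Lambda^5\rceil,\quad c=\frac2{N-2},\quad\varepsilon=N^{-2},\quad\kappa=N^{-3},\quad\kappa'=\frac{(\varepsilon\rho)^2}{128\Lambda N}.$$

Fix a smooth $b\ge0$, supported on $[0,2]$ and non-increasing on $[1,2]$, with $\sum_{j\in\mathbb Z}b(t-j)=1$. On $[0,N]$, define
$$d(t)=\frac1{N-5}\sum_{i=2}^{N-4}b(t-i),\qquad W(t)=c\int_0^t(b-d).$$
Extend $b,d,W$ with period $N$. Let $\omega$ be smooth and $N$-periodic, with universally bounded derivatives up to order three. It equals $1$ on $[0,3]$, decreases to $\varepsilon$ on $[3,4]$, equals $\varepsilon$ on $[4,N-2]$, and increases to $1$ on $[N-2,N]$.

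There are $N$ blocks. Block $j$ has *phase* $t-j\bmod N$, and we write $b_j,d_j,W_j,\omega_j$ for the values at that phase. The definitions give the following facts.

- **(S1)** $\sum b_j=\sum d_j=\sum W_j=1$. Also $0\le W_j\le c$, $d_j\le C/N$ and $\sum|d_j'|\le C/N$.
- **(S2)** On $[0,2]$, we have $d=0$, $\omega=1$ and $b^2\le CW/c$.
- **(S3)** On $[3,N-2]$, we have $W'\le-W/N$. On $[0,N-2]$, we have $\omega'\le0$.
- **(S4)** On $[N-2,N]$, we have $W=d=0$.

For (S1), $\sum W_j$ has derivative zero and mean $\int_0^NW=1$. For (S2), $b$ is Lipschitz and $b(0)=0$. For (S3), $W(t)=c\int_t^Nd$ and $d$ is non-increasing on $[3,N]$.

Let $H(y)=\sqrt{1+|y|^2}-1$, in any dimension. Let $\sigma$ be a smooth non-decreasing function with $\sigma(y)=y$ for $y\le8B$, and constant for $y\ge9B$. The parameter is
$$\psi=\big(t,(z_j,v_j)_{j\le N}\big),\qquad z_j\in\mathbb R^m,\ v_j\in\mathbb R^{k'}.$$
Put
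$$w_{ji}=H'(v_{ji}),\quad h_j=h(z_j,w_j),\quad\bar h=\sum_jd_jh_j,\quad H_j=H\big(z_j-T(\bar h)\big).$$
The likelihood is
$$p_\psi(x)=\prod_jh_j(x)^{W_j}\cdot\exp\Big(-\sum_j\big[\varepsilon H_j+(\omega_j-\varepsilon)\sigma(H_j)\big]-\kappa\sum_{j,i}H(v_{ji})-\kappa'H(t)\Big).\tag{4}$$

By Hölder's inequality, its total mass is at most one. Its ratios between outcomes are at most $4B^2$, and the first three derivatives of its logarithm are at most $N^C$. It equals $p$ at the point $\psi_p$ given by $t=0$, $z_j=z_p$ and $v_j=0$.

### B.4 Points with a small gradient

Write $\mathcal K(\psi)=\mathrm{KL}(p\|p_\psi)$. Suppose that $\delta:=|\nabla\mathcal K(\psi)|\le N^{-C_1}$, where the universal constant $C_1$ is chosen last. We show that $|\psi-\psi_p|\le N^C\delta$, which proves (1).

If $|z_j|\ge5B$, only the penalty on $H_j$ has a nonzero derivative in $z_j$, and $|\nabla_{z_j}\mathcal K|\ge\varepsilon/2>\delta$. So all $|z_j|<5B$. Near $\psi$, with $f_j=f(z_j,w_j)$, we therefore have
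$$\mathcal K=\sum_j(W_jf_j+\omega_jH_j)+\kappa\sum_{j,i}H(v_{ji})+\kappa'H(t).$$
Write $\nabla H_j=\nabla H(z_j-T(\bar h))$. The derivative in the clock is
$$\partial_t\mathcal K=c\Big(\sum_jb_jf_j-\sum_jd_jf_j\Big)+\sum_j\omega_j'H_j-\Big\langle\sum_j\omega_j\nabla H_j,\ \partial_tT(\bar h)\Big\rangle+\kappa'H'(t).\tag{5}$$

If $d_j=0$, or if $T$ is locally constant, block $j$ does not affect $T(\bar h)$. In that case, with $G_i=W_j\partial_{w_i}f_j$, the small gradient gives
$$|W_j\nabla_zf_j+\omega_j\nabla H_j|\le\delta,\qquad|G_i(1-w_{ji}^2)^{3/2}+\kappa w_{ji}|\le\delta.\tag{6}$$

**Case 1: $\|\bar h-p\|\ge r$.** We bound the terms of (5) and reach a contradiction.

*Step 1: New blocks beat the average.* Let $b_j>0$. By (S2) and (6), $|\nabla H_j|\le\delta+c\Lambda$. Hence $|z_j-T(\bar h)|\le\rho$, and Lemma 3(b) applies to $z_j$.

Next we show that $w_j$ is nearly optimal. Note that $|G_i|\le1$. If $G_i\ge0$, then (6) gives $w_{ji}\le1/4$ and $G_i(1-w_{ji}^2)^{3/2}\le2\kappa$. Thus
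$$G_iw_{ji}+|G_i|\le2G_i(1-w_{ji}^2)\le4\kappa^{2/3}.$$
The case $G_i<0$ is symmetric. By convexity, $\Delta_j=f_j-\min_wf(z_j,w)$ satisfies $W_j\Delta_j\le4k'\kappa^{2/3}$. Using (S2) and $\Delta_j\le\Lambda$,
$$b_j\Delta_j\le C\sqrt{\Lambda W_j\Delta_j/c}\le\gamma/8.$$
At most two blocks have $b_j>0$, and $K_p(\bar h)\le\sum d_jf_j$ by convexity. So the first term of (5) is at most $-3c\gamma/4$.

*Step 2: The second term.* If $\omega_j'>0$, then (S3), (S4) and (6) give $|\nabla H_j|\le\delta/\varepsilon$. The second term is therefore at most $C\delta^2/\varepsilon^2$.

*Step 3: The third term.* Let $R=\sum\omega_j|\nabla H_j|$. At most six blocks have $\omega_j>\varepsilon$, so $R\le7$. The derivative of $T(\bar h)$ in $z_j$ is at most $\Lambda^2d_j$. The gradient of $\mathcal K$ in $z_j$ then gives
$$\omega_j|\nabla H_j|\le\delta+c\Lambda+7\Lambda^2d_j\le C\Lambda^2/N.$$
Applying this to those six blocks yields $R\le C\Lambda^2/N$. By (S1), $|\partial_tT(\bar h)|\le C\Lambda/N$. So the third term is at most $C\Lambda^3/N^2\le c\gamma/8$.

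Altogether $\partial_t\mathcal K\le-c\gamma/2<-\delta$, a contradiction.

**Case 2: $\|\bar h-p\|<r$.** Now $T\equiv z_p$ locally. So (6) holds for every block, and
$$\partial_t\mathcal K=\sum_j(W_j'f_j+\omega_j'H_j)+\kappa'H'(t).\tag{7}$$
Call block $j$ *settled* if $|z_j-z_p|<\rho$.

*Step 1: Settled blocks are close to their final values.* By Lemma 3(a), $f(z_j,\cdot)$ is minimised at $0$, so $\sum_iG_iw_{ji}\ge0$. By (6), there are $|e_i|\le\delta$ with
$$\sum_i\frac{(\kappa w_{ji}-e_i)w_{ji}}{(1-w_{ji}^2)^{3/2}}\le0.$$
Every term is at least $-2\delta^2/\kappa$, and a term with $|w_{ji}|\ge2\delta/\kappa$ is at least $\kappa w_{ji}^2/2$. Hence $|w_j|\le2k'\delta/\kappa$.

Since $f(\cdot,0)$ vanishes near $z_j$, we have $|\nabla_zf_j|\le\Lambda|w_j|$. The first part of (6) now gives
$$|z_j-z_p|+|v_j|\le N^C\delta.\tag{8}$$
Such a block contributes at most $N^C\delta$ to (7) in absolute value.

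*Step 2: All blocks are settled.* An unsettled block has $|\nabla H_j|\ge\rho/2$, so (6) gives $W_j|\nabla_zf_j|\ge\omega_j\rho/4$. Since $c\Lambda<\rho/4$, this forces $\omega_j<1$ and $W_j>0$. Its phase thus lies in $(3,N-2)$.

A nonnegative $\Lambda$-smooth function satisfies $|\nabla_zf|^2\le2\Lambda f$. Hence $W_jf_j\ge(\varepsilon\rho)^2/(32\Lambda)$. By (S3), the block contributes at most $-4\kappa'$ to (7). So $\partial_t\mathcal K\le-3\kappa'+N^C\delta<-\delta$, a contradiction.

*Step 3: The clock is near zero.* Since all blocks are settled, (7) gives $\kappa'|H'(t)|\le N^C\delta$. Together with (8), this proves $|\psi-\psi_p|\le N^C\delta$. ∎

## C Linear LSI Constants: Proof of Theorem 3

**Lemma 4 (Standard inequalities).**

1. *(Lieb & Loss, 2001, Theorem 8.14.) If $\int G^2=1$ on $\mathbb R^D$ and $s>0$, then $\int G^2\log G^2\le s\int|\nabla G|^2-\frac D2\log(\pi s)$.*
2. *(Bakry et al., 2014, Proposition 5.1.3.) Suppose that $\mathrm{Ent}_\mu(g^2)\le s\mu(|\nabla g|^2)+b\mu(g^2)$ and $\mathrm{Var}_\mu(g)\le c\mu(|\nabla g|^2)$ for all $g$. Then $\mathrm{Ent}_\mu(g^2)\le(s+(b+2)c)\mu(|\nabla g|^2)$.*

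**Lemma 5.** *Let $F$ be smooth and coercive, let $A\ge1$, and let $\mathbb B$ be a closed ball. Suppose that $\nabla^2F\succeq I/A$ and $\Delta F\le A$ on $\mathbb B$, and that*
$$1+|\Delta F|+F-\min F\le A|\nabla F|^2\quad\text{outside }\mathbb B.$$
*For $n\ge4A$, the distribution $\mu\propto e^{-nF}$ satisfies LSI with constant $n/(16A^4)$. Moreover, $\mu(|\nabla F|^2)\le4A/n$, and $|\theta-\hat\theta|\le2A|\nabla F(\theta)|$, where $\hat\theta$ is the minimiser.*

*Proof.* Normalise $\min F=0$. The only stationary point is $\hat\theta\in\mathbb B$, and $F\le A|\nabla F|^2$ everywhere. Along the gradient flow, $\sqrt F$ falls by at least $1/(2\sqrt A)$ per unit length. Hence $F\ge|\theta-\hat\theta|^2/(4A)$. This gives the last claim, and also $Z:=\int e^{-nF}\le(4\pi A/n)^{D/2}$.

Put $U=n^2|\nabla F|^2/4-n\Delta F/2$. The assumptions give
$$U\ge\frac{n^2}8|\nabla F|^2-\frac{nA}2\mathbf 1_{\mathbb B}.\tag{9}$$
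For compactly supported $g$ and $G=ge^{-nF/2}/\sqrt Z$, integration by parts gives
$$\mu(|\nabla g|^2)=\int|\nabla G|^2+\mu(Ug^2).\tag{10}$$
By cutoff and Fatou's lemma, $\mu(Ug^2)\le\mu(|\nabla g|^2)$ for all bounded Lipschitz $g$. Taking $g=1$ proves the bound on $\mu(|\nabla F|^2)$.

*Poincaré inequality.* Subtract a constant so that $\mu(g\mathbf 1_{\mathbb B})=0$. Strong log-concavity on the ball gives $\mu(g^2\mathbf 1_{\mathbb B})\le(A/n)\mu(|\nabla g|^2)$. By (9),
$$\frac{n^2}{8A}\mu(g^2\mathbf 1_{\mathbb B^c})\le\Big(1+\frac{A^2}2\Big)\mu(|\nabla g|^2).$$
Hence $\mathrm{Var}_\mu(g)\le(4A^2/n)\mu(|\nabla g|^2)$. This part does not use the bound on $F-\min F$.

*Entropy.* Let $\mu(g^2)=1$ and $s=8A/n$. Then $\log Z\le\frac D2\log(\pi s)$, and $nF\le sU+4A^2$ by (9). Lemma 4(1) and (10) give
$$\mathrm{Ent}_\mu(g^2)=\int G^2\log G^2+\mu(nFg^2)+\log Z\le s\,\mu(|\nabla g|^2)+4A^2.$$
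Lemma 4(2) completes the proof. ∎

*Proof of Theorem 3. Step 1: The model.* Put $\langle\theta\rangle=\sqrt{1+|\theta|^2}$ and $\Psi(\theta)=\langle\theta\rangle\theta$. Use the likelihood (4) at $\psi=\Psi(\theta)$, with $V_0=|\theta|^2/2$ and $\theta_p=\Psi^{-1}(\psi_p)$.

The Jacobian of $\Psi$ is symmetric, with eigenvalues in $[\langle\theta\rangle,2\langle\theta\rangle]$. Its second and third derivatives are bounded. The penalties in (4) give $p_{\Psi(\theta)}\le CB\,e^{-|\theta|^2/Q^C}$, which absorbs the powers of $\langle\theta\rangle$ from the chain rule. So the model has size $Q^C$.

*Step 2: The expected loss.* Since $\psi_p$ is a minimiser, (1) implies $\nabla^2\mathcal K(\psi_p)\succeq I/L$. Hence $F_0=\mathcal K\circ\Psi$ has Hessian at least $I/(2L)$ on a ball $\mathbb B$ of radius $Q^{-C}$ around $\theta_p$. Outside $\mathbb B$, (1) gives $|\nabla F_0|\ge Q^{-C}\langle\theta\rangle$. Everywhere, $F_0+\|\nabla^2F_0\|\le Q^C\langle\theta\rangle^2$.

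*Step 3: The empirical loss.* The data enter (4) only through $\sum_jW_j\log h_j(x)$. This is a function of $(t\bmod N,z,w)$ that is constant in $z_j$ beyond radius $5B$, and its first three derivatives are at most $Q^C$.

Fix any universal $C_2$, and apply Hoeffding's inequality on a net of this compact domain. For $n\ge Q^C$, with probability at least $1-e^{-n/Q^C}$, the empirical average and its first two derivatives in $\psi$ are uniformly within $Q^{-C_2}$ of their expectations.

Write $\mu_n\propto e^{-nF}$, including the prior in $F$. On this event, $F$ differs from $F_0$ by at most $(2Q^{-C_2}+1/n)\langle\theta\rangle$ in gradient, and by at most $C(Q^{-C_2}+1/n)\langle\theta\rangle^2$ in Hessian. For $C_2$ large, $F$ satisfies Lemma 5 with $A=Q^C$. This proves the LSI.

In the coordinates $\psi$, with the prior of Remark 1, the gradient and Hessian estimates hold without the factors $\langle\theta\rangle$. The Poincaré part of Lemma 5 then proves that remark.

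*Step 4: Concentration.* On the same event, Lemma 5 gives
$$\mu_n(|\theta-\theta_p|)\le2A\big(\sqrt{4A/n}+|\nabla F(\theta_p)|\big).$$
Since $\nabla F_0(\theta_p)=0$, we have $\mathbb E|\nabla F(\theta_p)|^2\le Q^C/n$. The likelihood is $Q^C$-Lipschitz, and $\|p_\theta-p\|_1\le2$ off the event. The last claim follows. ∎

## D Proofs of the Corollaries

*Proof of Corollary 1.* If $\mathrm{SQ}(\mathcal P_d)$ is polynomial, Theorem 3 and Remark 1 give all four properties.

Conversely, property 1 implies 2, and 2 implies 3, after increasing the polynomial threshold on $n$. Under 3, apply Theorem 1 with $\alpha=n^{-1/8}$. Under 4, apply it with $\alpha=1/\mathrm{poly}(d)$. In both cases a polynomial $n$ meets the hypothesis. Pinsker's inequality gives $\|p_\theta-p\|_1\le2\sqrt\epsilon$. Take $\sqrt\epsilon$ to be one fifth of the separation. Then the member of $\mathcal P_d$ nearest to $p_\theta$ is $p$. ∎

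*Proof of Corollary 2.* With $\nu$ uniform, the densities are $p_S=1+\frac12y\prod_{i\in S}u_i$. They have $B=2$ and are $1/2$ apart in $L^1$.

We recall the standard SQ lower bound. By Bessel's inequality, the mean of a query differs from its uniform mean by more than $1/q$ for at most $q^2/4$ sets $S$. Let the oracle return the uniform mean whenever it may. For each random seed, an algorithm with $q$ queries is then correct on at most $q^3/4+1$ sets. So $\mathrm{SQ}(\mathcal P)\ge2^{\Omega(d)}$.

If the corollary failed, Theorem 1 would give $\mathrm{SQ}(\mathcal P)\le n^C$. This is a contradiction once the constant in the range of $n$ is large enough. ∎

*Proof of Corollary 3.* Give the extra outcome reward zero. A policy that is optimal for $p_\theta$ loses at most $2\|p_\theta-p\|_1$ under $p$. The first $Q^C$ rounds cost at most one each. Summing the bound of Theorem 3 over the remaining rounds gives the result. ∎
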